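# Learning Two Parallel Hyperplanes with Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-threshold function separates the points between two parallel hyperplanes from all other points. It is computed by a network of three threshold units, and it can be learned in polynomial time with a quadratic hypothesis. We show that, nevertheless, no polynomial-time algorithm can train a layered threshold network, of any width and depth, to predict such functions noticeably better than chance, unless worst-case lattice problems have quasi-polynomial approximations in quasi-polynomial time. An assumption about lattices is unavoidable: a polynomial-factor approximation to the shortest vector problem would give an efficient training algorithm. If the network must compute an intersection of halfspaces, the problem is NP-hard even for binary examples. Given $m$ points separated by two parallel hyperplanes, it is NP-hard under randomized reductions to separate them by $m^{1-\delta}$ halfspaces, for any $\delta>0$.

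## 1 Introduction

A *slab* is the set of points between two parallel hyperplanes in $\mathbb R^n$. Slabs and their complements are the 2-threshold functions. Anthony [5] showed that linear programming and perceptron methods both find parallel separating hyperplanes when each region has its own label. He asked how hard the task becomes when the labels alternate, and in particular whether separability by two parallel hyperplanes is NP-complete. Kotsovsky, Geche and Batyuk [15] proved NP-completeness for the training of a single 2-threshold unit.

Hardness of that exact problem says little about learning. A slab is the set on which a quadratic is non-negative, so linear programming learns it in polynomial time [9]. A slab is also computed by two threshold units feeding an AND gate. We ask whether a threshold network can be trained on such data if it may be very much larger than this one.

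Our main result, Theorem 4.1, is that it cannot, under a standard worst-case assumption about lattices. This holds for every Boolean function of polynomially many halfspaces, and for every inverse-polynomial advantage over guessing. Theorem 5.1 is a converse: an algorithm for short lattice vectors can be used to train the network. Theorem 3.1 shows that with an AND gate at the output the problem is NP-hard, and that the trivial solution, with one halfspace for each negative example, has the best possible exponent.

The closest earlier results concern two halfspaces that need not be parallel. Blum and Rivest [8] proved that finding two consistent halfspaces is NP-hard. Alekhnovich *et al.* [3] extended this to intersections of any constant number, and Khot and Saket [13] to weak learning by any function of a constant number. No efficient learning algorithm of any kind is known for those targets (see [4]), whereas for slabs the difficulty comes entirely from the representation. Gottlieb *et al.* [12] obtained near-linear inapproximability when the target has a growing number of facets. The lattice-based lower bounds of [14, 25] also require a growing number.

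## 2 Slabs and threshold networks

### 2.1 Definitions

Examples belong to $\{0,1\}^n$ in Section 3, and are vectors of $n$ integers of $b$ bits in Sections 4 and 5. Points in the target slab are *positive*.

A *threshold network* is a list of rational halfspaces, together with a Boolean circuit applied to their indicator functions. This includes every feedforward network of threshold units in which only the first layer reads the input.

We use the distribution-free PAC model [9]. A polynomial-time *weak* learning algorithm runs in time $\mathrm{poly}(n,b)$ and, with probability at least $1/2$, achieves error at most $1/2-1/\mathrm{poly}(n,b)$.

Logarithms are to base 2, and *quasi-polynomial* in $k$ means $2^{(\log k)^{O(1)}}$. Estimates are for sufficiently large instances. Apart from the notation of Section 2.2, symbols are local to each section.

### 2.2 A Boolean function of low degree

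Both reductions use a polynomial $g$ of *height* $h$ in $T=4^h$ variables. At height 0 it is a single variable. At height $h$, take copies $p_1,\dots,p_4$ of height $h-1$ on disjoint variables, and set
$$2g=p_1(p_2-p_4)+p_3(p_2+p_4)=p_2(p_1+p_3)+p_4(p_3-p_1).$$
Put $d=2^h$. The height will be a large constant. For $X\subseteq\{1,\dots,T\}$, write
$$g(z)=\sum_{J\cap X=\emptyset}g^X_J(z_X)\prod_{j\in J}z_j .$$

Up to signs, $g$ is the iterated sortedness function. Its certificate complexity, which underlies part (ii) below, was studied in [19], and the use of composition to separate certificates from degree goes back to [18].

**Lemma 2.1**

*(i) The polynomial $g$ is multilinear, homogeneous of degree $d$, and $\pm1$-valued on $\{\pm1\}^T$. It has $4^{d-1}$ monomials, each with coefficient $\pm2^{1-d}$, and some $d$ of them are pairwise disjoint.*

*(ii) If $|X|<3^h$, then $|g^X_\emptyset|\le1-2^{1-d}$ on $\{\pm1\}^X$.*

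*(iii) If $|X|<(h+2)d/2$, then $g^X_\emptyset=\sum_{J\ne\emptyset}u_Jg^X_J$ for some polynomials $u_J(z_X)$, homogeneous of degree $|J|$.*

**Proof:** Part (i) follows by induction. On the cube, exactly one of $p_2\pm p_4$ is non-zero. The disjoint monomials come from $p_1p_2$ and $p_3p_4$.

The function of height 1 stays non-constant when any two variables are fixed. If $|X|<3^h$, at most two copies contain $3^{h-1}$ or more members of $X$. So, by induction, $g$ stays non-constant however $z_X$ is fixed. Its mean is then $g^X_\emptyset(z_X)$, a multiple of $2^{1-d}$. This gives (ii).

For (iii), omit the superscript $X$, and let $\mathfrak b$ be the ideal generated by the $g_J$ with $J\neq\emptyset$. Call $g$ *isolated* if $g_\emptyset\notin\mathfrak b$. By homogeneity, it suffices to show that this forces $|X|\ge I_h=(h+2)2^{h-1}$. That is clear for $h=0$, and $I_h=2I_{h-1}+2^{h-1}$.

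Suppose $g$ is isolated. For non-empty $J,J'$, the ideal $\mathfrak b$ contains
$$p_{1,J}(p_{2,\emptyset}-p_{4,\emptyset}),\qquad p_{3,J}(p_{2,\emptyset}+p_{4,\emptyset}),\qquad p_{3,J}\,p_{4,J'}.$$
The first two show that $p_1$ or $p_3$ is isolated. Similarly, $p_2$ or $p_4$ is isolated. If three copies are isolated, then $|X|\ge3I_{h-1}\ge I_h$.

Otherwise suppose that $p_3$ and $p_4$ are not isolated; the other cases differ only in signs. If a monomial of $p_3$ avoided $X$, some $p_{3,J}$ would be a non-zero constant. Then $\mathfrak b$ would contain $p_{2,\emptyset}+p_{4,\emptyset}$ and every $p_{4,J'}$, and hence $p_{4,\emptyset}$, $p_{2,\emptyset}$ and $g_\emptyset$. So $X$ meets each of $2^{h-1}$ disjoint monomials of $p_3$, and $|X|\ge I_h$. $\square$

## 3 Finding a consistent intersection of halfspaces

Any vertex of the cube can be cut off by one halfspace. A sample of $m$ points from any Boolean function is therefore consistent with an intersection of $m$ halfspaces.

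**Theorem 3.1** *For every $\delta>0$, it is NP-hard under randomized reductions to distinguish the following cases, given $m$ labelled points of $\{0,1\}^n$ with $n\le m^\delta$:*

*(a) the sample is consistent with a slab whose weights lie in $\{0,\pm1\}$;*

*(b) it is consistent with no intersection of $m^{1-\delta}$ halfspaces.*

*Furthermore, unless NP = RP, no polynomial-time PAC learning algorithm for these slabs has intersections of halfspaces as its hypotheses, however many it uses.*

### 3.1 A system of linear equations

A *label cover* instance is a bipartite graph whose edges $e=(u,v)$ carry (possibly partial) maps $\pi_e$ on an alphabet. A labelling satisfies $e$ if $\pi_e$ takes the label of $u$ to that of $v$. The *value* is the largest probability with which a labelling satisfies a random edge. For instances of size and alphabet size at most $N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-9}$ [10, Corollary 1.4]. We amplify this gap by random sampling, as in [27].

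**Lemma 3.2** *There are an absolute constant $a\ge1$ and a randomized polynomial-time construction of at most $N^a$ linear equations, with coefficients $0,\pm1$, in at most $N^a$ variables. Some of the variables are grouped into disjoint blocks $B$, each having the equation $\sum_{i\in B}y_i=1$.*

*(i) If the value is 1, the system has a $0/1$ solution.*

*(ii) If the value is at most $(\log N)^{-9}$, the following holds with probability at least $0.99$. Whenever all $y_i\ge-N^{-2a}$ and every equation holds to within $N^{-2a}$, at most a fraction $1/N$ of the blocks contain an entry $y_i>2/\log^2N$.*

**Proof:** Let $q=\lceil\log N\rceil^8$. Fix a universal family, of polynomial size, of hash functions $\phi$ from the alphabet to $\{1,\dots,q\}$. Let $M$ be the number of pairs $(e,\phi)$, and let $t$ be least such that $q^{t/4}\ge8N$. Choose $N(M+10)$ lists $B$, each of $t$ independent random pairs $((u_l,v_l),\phi_l)$.

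There is a variable $y_{u,\sigma}$ for each vertex and label, and a block of variables $y_{B,\beta}$, $\beta\in\{1,\dots,q\}^t$, for each list. The variables of each vertex and of each block sum to 1. The other equations are
$$y_{v,\sigma'}=\sum_{\pi_e(\sigma)=\sigma'}y_{u,\sigma},\qquad \sum_{\beta:\,\beta_l=c}y_{B,\beta}=\sum_{\phi_l(\sigma)=c}y_{v_l,\sigma}.$$
The size is polynomial, and (i) is clear.

Fix a set of pairs of probability at most $q^{-1/4}$. A list lies inside it with probability at most $1/(8N)$, so $M+10$ or more lists do so with probability at most $(\mathrm e/8)^{M+10}$. With probability $0.99$ this happens for none of the at most $2^M$ such sets.

Now take $y$ as in (ii). Replace negative entries by zero and normalize each vertex and block. This changes each of these groups by $O(1/N)$ in $\ell_1$-norm, and gives distributions $p_u$ and $p_B$. Labelling the vertices independently from the $p_u$ satisfies $(u,v)$ with probability at least $\|p_v\|_2^2-O(1/N)$. Hence $\mathbb E\|p_v\|_2^2\le2/q$, and the hashed distributions satisfy $\mathbb E\|\phi(p_v)\|_2^2\le3/q$.

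The pairs for which $\phi(p_v)$ has an atom larger than $q^{-1/4}$ therefore have probability at most $3q^{-1/2}\le q^{-1/4}$. All but a fraction $1/N$ of the lists contain some other pair. The entries of their blocks are at most $q^{-1/4}+O(1/N)$. $\square$

### 3.2 Examples given by polynomials

Choose blocks $B_1,\dots,B_T$ and signs $\varepsilon_{j,i}$ independently and uniformly, and call the outcome $\omega$. In formal variables $Y_i$, put
$$f_j=\sum_{i\in B_j}\varepsilon_{j,i}Y_i,\qquad G=g(f_1,\dots,f_T).$$

Let $\mathcal Z$ contain the affine polynomials whose vanishing expresses the equations. Let it also contain $Y_i(S_1\cdots S_{d-1}-1)$ whenever each $S_l$ is the sum of the variables of a block. The *companions* of $G$ are

- the polynomial $0$;
- $G\pm GZ$, for $Z\in\mathcal Z$;
- $G-GQ\pm Q$, for monomials $Q$ of degree at most $d$;
- $g^X_\emptyset(f_X)+2^{1-d}G$, for $|X|<3^h$.

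At a $0/1$ solution, $|G|=1$ and every companion $P$ has $|P|\le1$, by Lemma 2.1.

Let $\eta=N^{-3ad}$, with $a$ an integer. A linear functional $L$ on polynomials of degree at most $2d$ *exposes* $\omega$ if $L(G)>(1-\eta)L(P)$ for every companion $P$.

**Lemma 3.3** *Suppose the conclusion of Lemma 3.2(ii) holds. Then each $L$ exposes $\omega$ with probability at most $N^{1-3^h}$.*

**Proof:** An exposed outcome has $L(G)>0$ and $L(P)\le(1+2\eta)L(G)$. Among the exposed outcomes choose one, with polynomial $G_0$, that minimizes $L(G)$. Scale so that $L(G_0)=1$, and define $\mu(Q)=L(G_0Q)$. The companions of $G_0$ give
$$|\mu(Z)|\le2\eta\quad(Z\in\mathcal Z),\qquad |L(Q)|\le\mu(Q)+2\eta\quad(Q\text{ a monomial},\ \deg Q\le d).\tag{1}$$
So Lemma 3.2(ii) applies to $y_i=\mu(Y_i)$. For random $\omega$, let $X$ be the set of $j$ such that $B_j$ has an entry larger than $2/\log^2N$. Then $|X|\ge3^h$ with probability at most $2^TN^{-3^h}$.

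Consider a monomial of $g$ whose variable set $S$ contains some $j\notin X$. We have
$$L\Big(\prod_{l\in S}f_l\Big)=\sum_{i\in B_j}\varepsilon_{j,i}c_i,\qquad c_i=L\Big(Y_i\prod_{l\in S\setminus\{j\}}f_l\Big).$$
Expanding and using (1) gives $|c_i|\le y_i+4\eta N^{a(d-1)}$. Thus $\max|c_i|\le3/\log^2N$ and $\sum|c_i|\le2$. The $c_i$ do not depend on the signs $\varepsilon_{j,i}$. By Hoeffding's inequality, the sum exceeds $4^{-d}$ in absolute value with probability $\exp(-\Omega(\log^2N))$.

Except with the stated probability, therefore, $|X|<3^h$ and
$$L(G)-L(g^X_\emptyset(f_X))\le2^{d-1}4^{-d}=2^{-d-1}.$$
If $\omega$ were exposed, the last kind of companion would make the left side at least $(2^{1-d}-2\eta)L(G)\ge2^{-d}$. $\square$

Let $x$ and $x_P$ be the coefficient vectors of $4^d\eta^{-1}G$ and $4^d(\eta^{-1}-1)P$. They lie in $\mathbb Z^D$. Choose an integer $A=N^{O(d)}$, with $A\ge N$, that bounds $D$, the number of companions and the $\ell_1$-norms of all these vectors. The constant in the exponent is absolute.

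### 3.3 Passing to binary examples

Put $R=2^{20}A^5$ and $M=A(24AR)^2$. Let $v$ consist of $D$ independent strings of $2M$ bits, each uniform among those with exactly $M$ ones. For $\Delta\in\mathbb Z^D$ with $\|\Delta\|_1\le2A$, form $v^\Delta$ as follows. In the $i$th string, flip $R+\max(\Delta_i,0)$ randomly chosen zeros and $R+\max(-\Delta_i,0)$ randomly chosen ones.

**Lemma 3.4** *For every real weight vector $c$ there is a linear functional $L$ on $\mathbb R^D$ such that, with probability at least $1-\exp(-A)$ over $v$, every such $\Delta$ with $L(\Delta)\ge0$ satisfies*
$$\mathrm{Prob}\big(\langle c,v^\Delta\rangle\ge\langle c,v\rangle\mid v\big)\ge1/4 .$$

**Proof:** Let $\xi_i$ be the weight of a uniformly random position in string $i$. Take a median $L_i$ of $\xi_i$ as the $i$th coefficient of $L$.

Suppose first that the weights added and subtracted are independent copies of the $\xi_i$. The change is then $L(\Delta)+U+W$. Here $W$ is the sum of $R$ differences $\xi_i-\xi_i'$ for each $i$, and $U$ is an independent sum of at most $2A$ terms $\pm(\xi_i-L_i)$.

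Let $V=|\xi_i-L_i|$ be the size of one term of $U$. Put $\alpha=1/(32A)$, and choose $s\ge0$ with $\mathrm{Prob}(V>s)\le\alpha\le\mathrm{Prob}(V\ge s)$. Since $L_i$ is a median, $\mathrm{Prob}(|\xi_i-\xi_i'|\ge s)\ge\alpha/2$. By Chebyshev's inequality, at least $R\alpha/4$ differences have this size, except with probability $8/(R\alpha)$.

Given their sizes, the differences have independent uniform signs. If $s>0$, Erdős's inequality [11] then puts $W$ in any half-open interval of length $2s$ with probability at most $2/\sqrt{R\alpha}$. So, whether or not $s>0$,
$$\mathrm{Prob}(|W|<2AV)\le\alpha+\frac8{R\alpha}+\frac{4A}{\sqrt{R\alpha}}\le\frac1{16A}.$$
Hence $\mathrm{Prob}(|W|<|U|)\le1/8$. By the symmetry of $W$, the change is non-negative with probability at least $7/16$.

Now consider the actual procedure. In every string, the distribution functions of the weights on the zeros and on the ones are within $1/(24AR)$ of that of $\xi_i$, except with probability $4AM\exp(-2A)\le\exp(-A)$. This is Hoeffding's inequality for sampling without replacement. There are at most $3AR$ summands, and such errors add under convolution, so they cost at most $1/8$. Requiring the flipped positions to be distinct costs at most $(3AR)^2/M\le1/16$. $\square$

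**Proof of Theorem 3.1:** Encode $x$ in unary as a string $u$, with $A$ bits each for the positive and negative parts of every coordinate. A negative example is $(u,v)$. A positive example is $(u,v^\Delta)$, where $\Delta=x_P-x$ for a uniformly chosen companion $P$. Give the two labels equal probability. The dimension is $n=N^{O(d)}$.

Decode $u$, and add to coordinate $i$ the number of ones in string $i$, less $M$. This affine map takes the negative example to $x$ and the positive example to $x_P$. If the equations have a $0/1$ solution, compose the map with evaluation at that solution. The result has weights $0,\pm1$. Its absolute value is $4^d\eta^{-1}$ on negative examples and at most $4^d(\eta^{-1}-1)$ on positive ones. This gives case (a).

Suppose instead that the conclusion of Lemma 3.2(ii) holds. Given a halfspace, write it as an upper bound on a linear form and apply Lemma 3.4 to its weights on $v$. Except with probability $N^{1-3^h}+\exp(-A)$, the resulting $L$ does not expose $\omega$ and $v$ has the stated property. In that event, if the halfspace excludes the negative example, it excludes the associated positive example with probability at least $1/(4A)$.

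So an intersection of $\ell$ halfspaces, with error rates $e_-$ and $e_+$ on the two classes, satisfies
$$1-e_-\le\ell\big(N^{1-3^h}+\exp(-A)\big)+4Ae_+ .$$
Since $n=N^{O(2^h)}$, for any integer $c$ we can choose $h$ so that the first term on the right is at most $1/2$ when $\ell=n^c$. The error is then at least $1/(16A)\ge1/n$.

There are at most $2^{n^2}$ Boolean threshold functions, so with high probability none of these intersections is consistent with $m=n^{c+3}$ random examples. Taking $3/(c+3)\le\delta$ gives case (b).

Finally, a polynomial-time learning algorithm with accuracy $1/(4n)$ runs in time $n^c$ for some $c$. Running it for that long and estimating the error of its output distinguishes the two cases of label cover. This gives NP $\subseteq$ BPP, and hence NP = RP. $\square$

## 4 Learning with general threshold networks

The *shortest independent vectors problem* (SIVP) asks for $k$ linearly independent vectors in a lattice of rank $k$, the longest of which is as short as possible. Known algorithms achieve a factor $2^{\tilde O(\sqrt k)}$ in time $2^{\tilde O(\sqrt k)}$, which is far from the following conclusion.

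**Theorem 4.1** *Suppose that slabs have a polynomial-time weak learning algorithm whose hypotheses are threshold networks. Then SIVP can be approximated within a quasi-polynomial factor, on every lattice, in randomized quasi-polynomial time.*

Large integer coordinates are necessary here, because on binary inputs the quadratic hypothesis is itself a threshold network.

We use the *short integer solution* problem (SIS). Given a uniformly random $k\times N$ matrix $A$ modulo $q$, one must find a non-zero integer vector $z$ with $Az\equiv0$ and $\|z\|\le\beta$. Suppose that $N$ is polynomial in $k$, and that $q/\beta$ exceeds a suitable polynomial in $k$. Then solving SIS with non-negligible probability yields, by an efficient randomized reduction, a $\beta\,\mathrm{poly}(k)$ approximation to SIVP in the worst case ([2, 17]; see [20, Theorem 4.1.2]). We take
$$N=k^2,\quad s=\lceil\log^2N\rceil,\quad t=\lceil\log^4N\rceil,\quad r=\lceil\log^5N\rceil,\quad\beta=2^{\log^{12}N},\quad q=2^{\lceil\log^{13}N\rceil}.$$

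The examples will come in very close pairs, one on each side of the boundary of a slab. A useful halfspace must split many pairs, and from any such halfspace we shall compute a short solution.

### 4.1 A subspace with a hidden sign vector

Form a matrix $C$ with $N$ columns and two kinds of rows. First, replace each row of $A$ by the $\log q$ rows of its binary digits. Secondly, add $\lfloor N/100\rfloor$ rows, into which each column drops eight ones independently at random, counted with multiplicity.

For an absolute constant $\alpha\in(0,1/2)$, with probability $1-o(1)$, every set $E$ of at most $\alpha N$ columns meets at least $6|E|$ of the added rows. Indeed, the union bound for sets of size $i$ is $(O(i/N))^i$. As for expander codes [23], at least $4|E|$ rows then receive exactly one entry from $E$. Therefore:

(E) *At least half of the members of $E$ occur, with coefficient 1, in a row containing no other member of $E$.*

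Choose $\tau\in\{\pm1\}^N$ uniformly, put $c=C\tau$, and define
$$W=\{(y_0,y_1,\dots,y_N)\in\mathbb R^{N+1}:\ C(y_1,\dots,y_N)^T=y_0c\}.$$
Given $C$, the vector $c$ has at most $(N+1)^{k\log q}\,2^{N/5}\le2^{N/2}$ possible values. So a procedure that sees $C$ and $c$ can output $\tau$ with probability at most $2^{-N/2}$. (This way of hiding a solution is standard; see [16].)

Say that $v\in\{1,\dots,N\}$ *splits* $y$ if $|y_v|\ne|y_0|$. The *signed span* of a list of reals is the set of their combinations with coefficients $0,\pm1$. Call a non-zero $y\in W$ *tame* if

- fewer than $\alpha N$ indices split it, or
- all its coordinates lie in the signed span of at most $r$ reals.

**Lemma 4.2** *From a tame rational vector one can compute, in quasi-polynomial time, a non-zero integer vector of $W$ with entries of size $2^{O(\log^{11}N)}$.*

**Proof:** In the first case, let $E$ be the set of splitting indices. If $y_0=0$, then $E$ is the support of $y$, which contradicts (E). So scale to $y_0=1$. The coordinates outside $E$ are then $\pm1$. By (E), at least half of those in $E$ are integers of size at most $16N$. Repeating the argument on the rest shows that all are integers of size at most $(16N)^{1+\log N}$.

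In the second case, scan the coordinates, keeping each one that is outside the signed span of those already kept. The $r'$ numbers kept have distinct subset sums. Hence $2^{r'}\le(2r'+1)^r$, and $r'\le r^2$. We obtain $y=Z\gamma$, where $Z$ has $r'$ columns and entries $0,\pm1$.

The matrix $(-c\mid C)Z$ has entries of size at most $16N$ and annihilates $\gamma$. By Cramer's rule, its kernel has an integer basis with entries of size at most $(16Nr')^{r'}$. Some basis vector $\gamma'$ has $Z\gamma'\neq0$, and we return $Z\gamma'$. $\square$

### 4.2 The examples

Choose $2^t$ subsets of $\{1,\dots,N\}$, called *views*, each by making $t$ independent uniform draws. A Chernoff bound and a union bound over $2^N$ sets show that, with probability $1-o(1)$:

(V) *Every set of at least $\alpha N$ indices meets all but a fraction $8\cdot2^{-\alpha t}$ of the views.*

We assume (E) and (V) from now on.

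We work with real functions on $\{\pm1\}^N$. Let $Y_1,\dots,Y_N$ be the coordinates, and put $Y_0=1$. A *literal* is a function $(1\pm Y_v)/2$ with $v\ge1$. For an assignment $\sigma$ to a view, $1_\sigma$ denotes its indicator.

Let $V_i$ be the span of the products $\phi_1\cdots\phi_d\,\chi$, where each $\phi_j$ depends on a single view and $\chi$ has degree at most $i$. Then
$$\dim V_{ds}\le2^{2dt}(N+1)^{ds}\le n:=2^{3dt}.$$
Call a linear functional $L$ on $V_{ds}$ *admissible* if
$$y(Q):=\big(L(QY_0),\dots,L(QY_N)\big)\in W\qquad\text{for all }Q\in V_{ds-1}.$$
These are linear conditions determined by $C$, $c$ and the views. Evaluation at $\tau$ satisfies them.

An outcome $\omega$ now consists of independent uniform views $B_1,\dots,B_T$, together with a function $\lambda_{j,\sigma}$ for each $j$ and each assignment $\sigma$ to $B_j$. These functions are independent and uniform in $\{\pm Y_0,\dots,\pm Y_N\}$. Put
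$$f_j=\sum_\sigma1_\sigma\lambda_{j,\sigma},\qquad G=g(f_1,\dots,f_T).$$
The function $G$ is $\pm1$-valued and lies in $V_d$.

Let $x(\omega)$ list the values at $G$ of a basis of the admissible functionals, padded with zeros to length $n$. By Gaussian elimination and scaling, we may take its entries to be integers bounded by some $H$, where $\log H\le n^{O(1)}$ with an absolute exponent. Linear functions of $x(\omega)$ correspond exactly to admissible functionals applied to $G$. In particular, there is a vector $w$ with $\langle w,x(\omega)\rangle=G(\tau)=\pm1$ for all $\omega$.

Let $K=8n(nH)^n$. A random example is, with equal probabilities,
$$(K-1)\,x(\omega)\ \text{ labelled positive},\qquad (K+1)\,x(\omega)\ \text{ labelled negative}.$$
The labels agree with the slab $|\langle w,x\rangle|\le K$, and the examples can be generated without knowing $\tau$.

### 4.3 Hyperplanes containing many examples

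Fix a rational admissible $L$. Call $\omega$ *rigid* if there are sets $\Sigma_j$, each of fewer than $2^s$ assignments to $B_j$, such that
$$L(g(\phi_1,\dots,\phi_T))=1\quad\text{whenever each }\ \phi_j-f_j\in\mathrm{span}\{1_\sigma Y_v:\sigma\notin\Sigma_j,\ 0\le v\le N\}.\tag{2}$$

Each of the next two proofs describes a list of vectors in $W$, computable from $L$ and $\omega$ in quasi-polynomial time. Call $\omega$ *revealing* if either list contains a tame vector. The first proof uses disjoint monomials as in [21], and distinct subset sums as in [24].

**Lemma 4.3** *The probability that $L(G)=1$ while $\omega$ is neither rigid nor revealing is at most $2^{-r/2}$.*

**Proof:** Fix the views. Call $\kappa=(j,\sigma)$ a *cell* in *position* $j$, and identify $\lambda_\kappa$ with its coefficient vector in $\mathbb R^{N+1}$.

We first consider an affine function $\psi=a+\sum_\kappa\langle y_\kappa,\lambda_\kappa\rangle$, where the $y_\kappa$ lie in $W$ and none is tame. Call it *wide* if at least $N^2$ of them are non-zero. We claim that
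$$\text{a wide function takes any given value with probability at most }2^{1-r}.\tag{3}$$

To see this, reveal cell by cell which coordinate of $y_\kappa$ is selected, but not the sign. Keep the number if it is outside the signed span of those already kept. While fewer than $r$ have been kept, each non-zero $y_\kappa$ supplies another with probability at least $1/(N+1)$, since it is not tame. So $r$ numbers are kept, except with probability $\exp(-\Omega(N))$. Their $2^r$ signed sums are distinct, and (3) follows.

As a polynomial in the $\lambda_\kappa$, we have $L(G)=\sum_QF_Q$. Here $Q$ runs over sets of at most $d$ cells in distinct positions, and $F_Q$ is a multilinear form in $(\lambda_\kappa)_{\kappa\in Q}$. The *type* of $Q$ is its set of positions. A *slice* of $F_Q$ is obtained by fixing all arguments but one to basis vectors. Every slice lies in $W$, by admissibility. All of this remains true after values are substituted for some cells.

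Perform the following procedure while the polynomial is non-constant.

1. Choose a type $S$, maximal under inclusion among the non-zero forms. Choose a maximal family of disjoint sets $Q$ of type $S$ with $F_Q\ne0$.
2. If the family has fewer than $N^{4d}$ members, substitute the actual values of their cells and return to step 1.
3. Otherwise substitute all remaining cells, first those in positions outside $S$, and then the positions of $S$ one at a time.

Our list consists of all slices that arise.

Step 2 removes the type $S$ permanently. If step 3 is never reached, then at most $2^TdN^{4d}<2^s$ substitutions make the polynomial constant, and $L(G)=1$ implies that $\omega$ is rigid.

Condition instead on the history up to step 3. The remaining cells are still independent. Substitution outside $S$ leaves the forms of type $S$ unchanged, by maximality. Suppose that we have $m=N^{4|S|}$ disjoint sets $Q_i$ of type $S$ with non-zero forms, that $|S|\ge2$, and that position $j\in S$ is next. We may assume that no current slice is tame.

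Let $\kappa_i$ be the cell of $Q_i$ in position $j$. Fix basis vectors for its other cells so that the slice is non-zero. At those basis vectors, the new form on $Q_i\setminus\{\kappa_i\}$ is an affine function $\psi_i$ of the cells in position $j$, and it depends on $\kappa_i$.

If at least half of the $\psi_i$ are wide, then by (3) all the wide ones are non-zero, except with probability $m2^{1-r}$. Otherwise, greedily choose $\lfloor m/(2N^2)\rfloor$ of the others so that no $\kappa_i$ occurs in an earlier chosen function. Each is non-zero with probability at least $1/(2N+2)$, given the earlier ones. So at least $m/N^4$ are non-zero, except with probability $\exp(-\Omega(N))$.

In both cases our supposition holds again for $S\setminus\{j\}$. When one position remains, the polynomial is a wide affine function, and (3) bounds the probability that it equals 1. The exceptional probabilities sum to at most $2^{-r/2}$. $\square$

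**Lemma 4.4** *The probability that $\omega$ is rigid but not revealing is at most $n^{-\alpha h/12}$.*

**Proof:** The list consists of all vectors $y(g^X_J(\phi_X)\pi')$. Here $J$ is non-empty and disjoint from $X$, the function $\pi'$ is a product of $s|J|-1$ literals, and each $\phi_i$ is $f_i$ or some $f_i+1_\sigma Y_v$.

Let $\omega$ be rigid and not revealing. We find a long sequence of views, each of which misses a large set that is almost determined by its predecessors.

*Reducing the degree.* Let $\mathcal M_j$ be the set of products of $s$ literals from $B_j$, repetitions allowed, that vanish on $\Sigma_j$. Let $K_j$ be spanned by those $1_\sigma Y_v$ for which $m(\sigma)=1$ for some $m\in\mathcal M_j$. By (2), $L(g(\phi))=1$ throughout $\prod_j(f_j+K_j)$.

Any $s$ indices of $B_j$ have a sign pattern that does not occur in $\Sigma_j$. The indicator of this pattern belongs to $\mathcal M_j$, and its leading term is a multiple of the product of those $s$ variables. Modulo $\mathcal M_j$, therefore, every function of $B_j$ has degree less than $s$. It follows that $f_j+K_j$ contains a function $\tilde f_j$ of degree at most $s$.

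*Finding one more view.* Let $|X|<(h+2)d/2$. Call a set $J$ disjoint from $X$ *active* if
$$L(g^X_J(\phi_X)\,\pi)\neq0\tag{4}$$
for some $\phi_X\in\prod_{i\in X}(f_i+K_i)$ and some product $\pi$ of $s|J|$ literals. Such products span the functions of degree at most $s|J|$.

Some non-empty set is active. Otherwise, expanding $L(g(\tilde f))=1$ would give $L(g^X_\emptyset(\tilde f_X))=1$, whereas Lemma 2.1(iii) would give $L(g^X_\emptyset(\tilde f_X))=0$.

Take a largest active $J$, and any $\phi_X\in\prod_{i\in X}(f_i+K_i)$. Put $\phi_j=\tilde f_j$ outside $X$, and take the mixed difference of $L(g(\phi))$ in directions $m_j\in\mathcal M_j$, $j\in J$. This difference is zero. Terms belonging to sets larger than $J$ vanish, since those sets are inactive and all the $m_j$ and $\tilde f_j$ have degree at most $s$. Thus
$$L\Big(g^X_J(\phi_X)\prod_{j\in J}m_j\Big)=0.\tag{5}$$

The left side of (4) is affine in each $\phi_i$. So there are $\pi$, and $m_i\in\mathcal M_i$ for $i\in X$, such that (4) holds for a tuple with
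$$\phi_i\in\{f_i\}\cup\{f_i+1_\sigma Y_v:\ m_i(\sigma)=1,\ 0\le v\le N\}.$$
Having chosen $\pi$ and these $m_i$, let $\phi_X$ be the first such tuple in a fixed order.

Allot $s$ of the literals in $\pi$ to each $j\in J$, and try to replace them one at a time by literals from $B_j$. When a literal is removed, leaving a product $\pi'$, the vector $y=y(g^X_J(\phi_X)\pi')$ is non-zero. If some $v\in B_j$ splits $y$, then both literals $(1\pm Y_v)/2$ preserve (4). Choose one that at least halves the number of members of $\Sigma_j$ satisfying the literals chosen so far for $j$.

If every replacement succeeded, we would contradict (5). So, for some $j\in J$ and some $\pi'$, the view $B_j$ contains no index that splits $y$. The vector $y$ is in our list and is not tame, so at least $\alpha N$ indices split it.

*Counting.* The vector $y$ is determined by the views and cell values in the positions of $X$, together with the record $(j,J,(m_i)_{i\in X},\pi,\pi')$. The number of possible records is at most
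$$T2^T(2N)^{(T+2d)s}=2^{o(t)}.$$

Start with $X=\emptyset$, add the position $j$ just found, and repeat, for $hd/2$ steps. For any fixed sequence of records, each new view is independent of the earlier positions. By (V), it misses the required set with conditional probability at most $8\cdot2^{-\alpha t}$. Summing over the sequences bounds the probability by
$$\big(2^{-\alpha t/2}\big)^{hd/2}=n^{-\alpha h/12}.\qquad\square$$

### 4.4 Extracting a short vector

**Proof of Theorem 4.1:** Run the learning algorithm on the examples of Section 4.2. For a constant $a$ independent of $h$, it uses at most $n^a$ halfspaces, and with probability at least $1/2$ it has advantage at least $n^{-a}$. Choose $h$ so that $\alpha h/12>2a+1$.

A successful hypothesis takes different values at $(K-1)x(\omega)$ and $(K+1)x(\omega)$ with probability at least $2n^{-a}$. So one of its halfspaces separates these two points with probability at least $2n^{-2a}$. We try each halfspace in turn. The useful one has non-zero threshold, and rescaling gives a linear function $\ell$ with $|\ell(x)-1|\le2/K$ at every $x=x(\omega)$ whose pair is separated.

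These points lie exactly on a hyperplane. To see this, choose a maximal linearly independent set $x_1,\dots,x_p$ among them. Any other such point satisfies $\Delta x=\sum_i\Delta_ix_i$, where the coefficients are integers of size at most $(nH)^n$ and $\Delta\ne0$. Applying $\ell$ gives
$$\Big|\Delta-\sum_i\Delta_i\Big|\le2(n+1)(nH)^n/K<1.$$
Hence $\Delta=\sum_i\Delta_i$, and a linear function equal to 1 on the $x_i$ is equal to 1 on all these points.

Draw $n^{2a+2}$ outcomes, and solve for a linear function that equals 1 on those whose pairs are separated. As long as their span misses separated outcomes of total probability $n^{-2a}$ or more, each draw increases its dimension with at least that probability. With high probability, therefore, we obtain an admissible $L$ such that
$$\mathrm{Prob}(L(G)=1)\ge n^{-2a}.$$

Since $r/\log n\to\infty$, Lemmas 4.3 and 4.4 show that a fresh outcome is revealing with probability at least $n^{-2a}/2$. Draw $n^{2a+1}$ outcomes, and apply Lemma 4.2, with a time limit, to every vector in their lists. With high probability this gives a non-zero integer vector $y\in W$ with entries of size $2^{O(\log^{11}N)}$.

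Put $z=(y_1,\dots,y_N)-y_0\tau$. Then $Cz=0$, so $Az\equiv0$, and $\|z\|\le\beta$. If $z=0$, then $y$ determines $\tau$. This has probability at most $2^{-N/2}$, because the computation of $y$ used $\tau$ only through $c$. We have solved SIS with constant probability in quasi-polynomial time. $\square$

## 5 A learning algorithm based on lattice reduction

**Theorem 5.1** *Suppose that, in randomized polynomial time, one can find in any lattice a non-zero vector whose length is within a factor polynomial in the rank of the shortest. Then slabs are PAC learnable by threshold networks in polynomial time.*

An NP-hardness version of Theorem 4.1 would thus make the shortest vector problem NP-hard to approximate within every polynomial factor. This is not expected, since its gap version lies in NP $\cap$ coNP for such factors [1].

The algorithm combines the removal of outliers, as in [7], with lattice reduction, which was applied to data on two parallel hyperplanes in [26].

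**Proof:** By boosting [22], it is enough to give a weak learning algorithm. Standard bounds for linear programs let us write the target as $|p(x)|<1$, with $p$ affine, so that $\rho(x)=\big||p(x)|-1\big|$ lies in $[2^{-B},2^B]$ on the domain. Here $B=\mathrm{poly}(n,b)$. The label is $y=\mathrm{sign}(1-p^2)$. Let $\mu$ be the distribution of examples.

*A lattice subroutine.* Let $\gamma$ be the approximation factor in rank $N$, and let $A>0$. Repeatedly find a short vector in the projection of the lattice orthogonal to those already chosen, and lift it to the lattice. Stop when the projected vector is longer than $\gamma A$, or the rank is exhausted. Every lattice vector of length at most $A$ lies in the span of the accepted vectors.

The nearest plane algorithm [6] rounds any point of this span to the lattice with error at most $\sqrt N\gamma A/2$. Round an orthogonal basis of the span whose lengths lie in $[2N\gamma A,4N\gamma A]$. The rounding matrix has norm at most $N\gamma A/2$. We therefore get independent lattice vectors $z_1,\dots,z_k$, of length at most $5N\gamma A$, such that every lattice vector of length at most $A$ equals $\sum_jc_jz_j$ with real $|c_j|\le1$.

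We use $A=2N$, and put $C=10N^2\gamma$ and $\sigma_0=(CN)^{-3}$.

*The stages.* There are $S=2B+1$ stages, with scales $\sigma=2^B,2^{B-1},\dots,2^{-B}$. Each shrinks a region $R$, initially the whole domain, and produces some *features*.

Draw $N$ points from $\mu$ conditioned on $R$. Regard affine functions as vectors in $\mathbb R^N$ through their values on these points, and choose an orthogonal basis $u_i$ for them with lengths in $[1/2,1]$. Restrict $R$ to the affine hull of the points and to $|u_i(x)|\le1$. The features include 1 and the $u_i$.

If $\sigma<\sigma_0$, do the following as well. Let $p_z$ be the least-squares affine fit to $z\in\mathbb R^N$. Apply the subroutine to $\mathbb Z^N$ with the norm
$$\|z\|_\sigma^2=\|z\|^2+\sigma^{-2}\|z-p_z\|^2 .$$
Restrict $R$ so that each $p_{z_j}(x)$ is within $C\sigma$ of an integer $Z_j(x)\in[-C,C]$. Require also that $Z(x)=(Z_j(x))_j$ lies in the group generated by its values at the $N$ points. Add the features $Z_j/C$ and $(p_{z_j}-Z_j)/(C\sigma)$.

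All features are bounded by 1 on $R$. The region $R$, and the subsets of $R$ on which a feature exceeds a given value, are computed by threshold networks of polynomial size.

*The regions stay large.* The singular values of the integer matrix with columns $z_j$ have product at least 1. All are at most $CN$, and all but $n+1$ are at most $\sigma CN\le(CN)^{-2}$. Hence $k\le2(n+1)$.

The new restrictions thus involve $O(n)$ affine functions, each compared with $O(C)$ fixed thresholds. They also involve one group, which is generated by $O(k\log(kC))$ vectors from $[-C,C]^k$. So they belong to a class whose growth function on $2N$ points has logarithm $\mathrm{poly}(n,\log N)$. They hold at all $N$ sample points. By [9], a suitable $N=\mathrm{poly}(n,b)$ ensures, with probability $0.9$, that each stage removes at most a fraction $1/(2S)$ of the region. Then $\mu(R)\ge1/2$ throughout.

*Some pair of features is useful.* Suppose that $|\mathbb E[y\,1_R\,\phi\phi']|\le\kappa$ for all pairs of features at every stage, where $\kappa$ is a sufficiently small inverse polynomial. We show by induction that each stage begins with
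$$\mu(R\cap\{\rho>\sigma\})\le1/(100NS).\tag{6}$$
This is true initially. When it holds, all $N$ sample points have $\rho\le\sigma$, except with probability $1/(50S)$; assume that they do. Call a quadratic in the features *small* if its coefficients are polynomially bounded. A small quadratic has correlation at most $\kappa\,\mathrm{poly}(N)$ with $y$ on the new region.

If $\sigma\ge\sigma_0$, then $(1-p^2)/(1+\sigma)^2$ is small. Its product with $y$ is non-negative, and is at least $\sigma_0^2/16$ where $\rho>\sigma/2$. This gives (6) for the next stage.

If $\sigma<\sigma_0$, the vector of signs of $p$ on the sample has $\|\cdot\|_\sigma$-norm at most $A$. Write it as $\sum_jc_jz_j$, and put $\zeta(x)=\sum_jc_jZ_j(x)$. The group condition makes $\zeta$ integer-valued on $R$. The affine function $p-\sum_jc_jp_{z_j}$ has length at most $\sigma\sqrt N$ on the sample. So $(p-\zeta)/\sigma$ is a combination of features with polynomially bounded coefficients, and $|p-\zeta|<1/2$ on $R$.

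The small quadratic $1-\zeta^2$ satisfies $y(1-\zeta^2)\ge1$ where $|\zeta|\ne1$, and vanishes elsewhere. That part of $R$ therefore has measure at most $\kappa\,\mathrm{poly}(N)$. On the rest of $R$, the product of $y$ with the small quadratic $\zeta(\zeta-p)/\sigma$ equals $\rho/\sigma$. Markov's inequality again gives (6) for the next stage.

After the last stage, (6) contradicts $\rho\ge2^{-B}$ and $\mu(R)\ge1/2$. So, with probability at least $0.8$, some pair has correlation greater than $\kappa$ in absolute value.

Finally, a feature $\phi$ is the mean of $\mathrm{sign}(\phi-\theta)$ over uniform $\theta\in[-1,1]$. Thus, for some $\theta,\theta'$ in a grid of polynomial size, one of the functions $\pm\,\mathrm{sign}(\phi-\theta)\,\mathrm{sign}(\phi'-\theta')$ has correlation at least $\kappa/2$ with $y$ on $R$. Extend it by the better constant outside $R$. The resulting network has advantage at least $\kappa/4$. Testing all the candidates on fresh examples finds one with advantage at least $\kappa/8$. $\square$

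## 6 Some open questions

Theorems 4.1 and 5.1 place the training of threshold networks on slabs between two lattice problems, but they do not give an exact equivalence.

**Question:** Does a polynomial-time algorithm for learning slabs by threshold networks give a polynomial-factor approximation to SIVP in polynomial time?

Theorem 4.1 excludes even weak learning, whereas Theorem 3.1 uses an accuracy of order $1/n$.

**Question:** Is it NP-hard to learn Boolean slabs to some fixed accuracy by intersections of polynomially many halfspaces?
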